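# A short convergence proof for alternating algorithms for the split equality problem with norm-free stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Wang proved that the alternating CQ algorithm for a consistent split equality problem in real Hilbert spaces converges weakly with stepsizes that involve no operator norms. These stepsizes are obtained by normalizing a positive sequence that is square summable but not summable. We give a short, self-contained proof of their theorem. It consists of one inequality for a projected gradient step, tested first at the current iterate and then at a solution. The same inequality yields their other two convergence theorems, including the one for level sets of convex functions whose subdifferentials are bounded on bounded sets. For the two unrelaxed algorithms, the proof also shows that square summability can be weakened to cube summability.

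**MSC:** 47J25; 47J20; 49N45; 65J15

**Keywords:** Split equality problem; Alternating CQ algorithm; Variable stepsize; Weak convergence

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [7] asks for a point of $C$ that a given bounded linear operator maps into $Q$. A standard method for it is Byrne's CQ algorithm [6]. Moudafi [11] extended this problem to the split equality problem (SEP):

$$
\text{find } x\in C,\ y\in Q \quad\text{with}\quad Ax=By, \tag{1}
$$

where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. Our standing assumption is that the solution set $S\subseteq C\times Q$ of (1) is nonempty.

Moudafi's alternating CQ algorithm [11] updates the two variables in turn:

$$
\begin{cases}
x_{n+1}=P_C\big(x_n-\tau_nA^*(Ax_n-By_n)\big),\\
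y_{n+1}=P_Q\big(y_n+\tau_nB^*(Ax_{n+1}-By_n)\big).
\end{cases} \tag{2}
$$

His convergence theorem needs monotone stepsizes that stay away from zero and below a bound determined by $\|A\|$ and $\|B\|$. Yu and Wang [15], adapting a stepsize of Wang (see [13, 14]), removed the need to know these norms. They obtain $\tau_n$ by normalizing a positive sequence $\{\rho_n\}$ with

$$
\sum_{n=0}^\infty\rho_n=\infty,\qquad \sum_{n=0}^\infty\rho_n^2<\infty. \tag{3}
$$

Their main result [15, Theorem 3.2] is that (2) then converges weakly to a point of $S$. They reach the same conclusion for two variants of (2) [15, Theorems 4.2 and 5.4].

The only earlier proof of this result known to us is the original one. It compares $y_{n+1}$ with an auxiliary simultaneous update and absorbs the difference by a weighted Young inequality. This produces a recursion $a_{n+1}\le(1+\gamma_n)(a_n-b_n+c_n)$. A second round of estimates controls the oscillation of the residual $\|Ax_n-By_n\|$. Three lemmas on real sequences [15, Lemmas 2.7, 2.9 and 2.10] turn these estimates into convergence.

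We show that the comparison, the multiplicative recursion and the oscillation estimates are all unnecessary for this result. Since $\tau_n\to0$, each line of (2) is eventually a descent step, whether or not the norms are known, and so it satisfies a standard inequality (Lemma 2.1). Tested at the current iterate, this inequality says that the residual does not increase. Tested at a solution, it says that the distance to that solution decreases up to a summable error. Opial's argument then finishes the proof. We carry this out in Sect. 3, and treat the two variants under their original hypotheses in Sects. 4 and 5.

The ingredients are classical, and our contribution is to combine them for these stepsizes. Lemma 2.1 is the quadratic case of the prox-gradient inequality [4, Theorem 10.16]. Monotonicity of the objective is a basic fact about block descent methods [5]. The cancellation between the two half-steps underlies Moudafi's analysis [10, 11], and it also occurs in alternating minimization with quadratic coupling [2, 9]. Adding the tail of an error series to a distance is a usual device for quasi-Fejér sequences; see [8] for that theory. Apart from textbook facts about Hilbert spaces, everything we use is proved below.

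## 2 Preliminaries

We give products of Hilbert spaces their usual Hilbert norm and put $H=H_1\times H_2$. For each algorithm below we write

$$
w_n=(x_n,y_n),\qquad r_n=Ax_n-By_n .
$$

A weak cluster point of a sequence is the weak limit of a subsequence.

We use the following textbook facts [3]. Closed convex sets are weakly closed, and lower semicontinuous convex functions are weakly lower semicontinuous. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$
\langle z-P_Dz,\;u-P_Dz\rangle\le0\qquad\text{for all } z \text{ and all } u\in D. \tag{4}
$$

**Lemma 2.1** *Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces, let $D\subseteq X$ be nonempty, closed and convex, and let $\tau>0$ satisfy $\tau\|T\|^2\le1$. For $z\in X$ and $b\in Y$, put $z^+=P_D(z-\tau T^*(Tz-b))$. Then, for every $u\in D$,*

$$
\|z^+-u\|^2+\tau\|Tz^+-b\|^2\le\|z-u\|^2+\tau\big(\|Tu-b\|^2-\|Tu-Tz\|^2\big).
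$$

*Proof* By (4), $2\langle z-z^+,u-z^+\rangle\le2\tau\langle Tz-b,Tu-Tz^+\rangle$. Written in terms of norms, this is

$$
\begin{aligned}
&\|z-z^+\|^2+\|z^+-u\|^2-\|z-u\|^2\\
&\qquad\le\tau\big(\|Tz-Tz^+\|^2+\|Tu-b\|^2-\|Tu-Tz\|^2-\|Tz^+-b\|^2\big).
\end{aligned}
$$

Now use $\tau\|Tz-Tz^+\|^2\le\|z-z^+\|^2$. □

**Lemma 2.2** (Opial [12]) *Let $\{w_n\}$ be a sequence in $H$. If $\{\|w_n-w\|\}$ converges for every $w\in S$ and all weak cluster points of $\{w_n\}$ lie in $S$, then $\{w_n\}$ converges weakly to a point of $S$.*

*Proof* The sequence is bounded because $S\neq\emptyset$, so it suffices to show that any two weak cluster points $w,w'$ coincide. Since $\|w_n-w'\|^2-\|w_n-w\|^2$ converges, so does $\langle w_n,w-w'\rangle$. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$. Hence $w=w'$. □

## 3 Alternating iterative algorithm I

We begin with the main theorem of [15].

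**Algorithm 3.1** ([15]) Fix $(x_0,y_0)\in H$, $\delta>0$ and positive numbers $\rho_n$. Iterate (2) with

$$
\tau_n=\frac{\rho_n}{\max\{\|A^*r_n\|,\ \|B^*r_n\|,\ \delta\}}. \tag{5}
$$

**Theorem 3.2** ([15, Theorem 3.2]) *Assume that $S\ne\emptyset$ and that (3) holds. Then the iterates of Algorithm 3.1 converge weakly to a point of $S$.*

*Proof* Since $\tau_n\le\rho_n/\delta\to0$, there is $N\ge1$ such that $\tau_n\max\{\|A\|^2,\|B\|^2\}\le1$ for all $n\ge N$. We consider only such $n$, so that in particular $w_n\in C\times Q$. Apply Lemma 2.1 to the two lines of (2). For every $(x,y)\in C\times Q$,

$$
\|x_{n+1}-x\|^2+\tau_n\|Ax_{n+1}-By_n\|^2\le\|x_n-x\|^2+\tau_n\big(\|Ax-By_n\|^2-\|Ax-Ax_n\|^2\big), \tag{6}
$$

$$
\|y_{n+1}-y\|^2+\tau_n\|r_{n+1}\|^2\le\|y_n-y\|^2+\tau_n\big(\|By-Ax_{n+1}\|^2-\|By-By_n\|^2\big). \tag{7}
$$

First take $(x,y)=w_n$ and add (6) and (7):

$$
\|w_{n+1}-w_n\|^2\le\tau_n\big(\|r_n\|^2-\|r_{n+1}\|^2\big). \tag{8}
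$$

Thus $\|r_n\|$ is nonincreasing for $n\ge N$. The denominators in (5) are therefore bounded, and $\sum\tau_n=\infty$ by (3).

Next take $(x,y)=w\in S$, put $d_n=\|w_n-w\|$, and add again. Since $Ax=By$, the terms on the right that contain $By_n$ cancel. Using $\|a\|^2-\|b\|^2\le\|a-b\|(\|a\|+\|b\|)$, we get

$$
\begin{aligned}
d_{n+1}^2+\tau_n\|r_{n+1}\|^2
&\le d_n^2+\tau_n\big(\|Ax_{n+1}-Ax\|^2-\|Ax_n-Ax\|^2\big)\\
&\le d_n^2+\varepsilon_n(d_n+d_{n+1}),
\end{aligned} \tag{9}
$$

where $\varepsilon_n=\|A\|^2\tau_n\|x_{n+1}-x_n\|$. As $x_n\in C$, we have $\|x_{n+1}-x_n\|\le\tau_n\|A^*r_n\|\le\rho_n$. Hence $\varepsilon_n\le\|A\|^2\rho_n^2/\delta$ is summable.

Put $V_n=d_n+\sum_{k\ge n}\varepsilon_k$. Then (9) reads $\tau_n\|r_{n+1}\|^2\le(d_n+d_{n+1})(V_n-V_{n+1})$. It follows that $V_{n+1}\le V_n$; when $d_n=d_{n+1}=0$, this holds by the definition of $V_n$. So $V_n$ converges, and hence so does $d_n$. Moreover, since $d_n+d_{n+1}\le V_n+V_{n+1}$,

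$$
\sum_{n\ge N}\tau_n\|r_{n+1}\|^2\le\sum_{n\ge N}\big(V_n^2-V_{n+1}^2\big)\le V_N^2. \tag{10}
$$

Because $\|r_n\|$ is nonincreasing and $\sum\tau_n=\infty$, this forces $r_n\to0$. Every weak cluster point $(\bar x,\bar y)$ of $\{w_n\}$ thus satisfies $A\bar x=B\bar y$, and it lies in the weakly closed set $C\times Q$. Lemma 2.2 completes the proof. □

*Remark 3.3* The theorem remains true if $\sum\rho_n^2<\infty$ in (3) is weakened to $\sum\rho_n^3<\infty$. Square summability served only to give $\rho_n\to0$ and $\sum\varepsilon_n<\infty$. The first property is still clear, and the second follows from (8), because

$$
2\tau_n\|x_{n+1}-x_n\|\le\tau_n^3+\frac{\|x_{n+1}-x_n\|^2}{\tau_n}\le\frac{\rho_n^3}{\delta^3}+\|r_n\|^2-\|r_{n+1}\|^2 .
$$

For example, $\rho_n=(n+1)^{-1/2}$ is admissible. In addition, (8) and (10) give the rate $\|r_{n+1}\|^2\le V_N^2/\sum_{k=N}^n\tau_k$ for $n\ge N$.

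## 4 Alternating iterative algorithm II

The second algorithm of [15] penalizes the constraints instead of enforcing them. It is covered by another choice of $T$ in Lemma 2.1.

**Algorithm 4.1** ([15]) Fix $(x_0,y_0)\in H$, $\delta>0$ and positive numbers $\rho_n$. With $u_n=P_Cx_n$ and $v_n=P_Qy_n$, iterate

$$
\begin{cases}
x_{n+1}=x_n-\tau_n\big[x_n-u_n+A^*(Ax_n-By_n)\big],\\
y_{n+1}=y_n-\tau_n\big[y_n-v_n-B^*(Ax_{n+1}-By_n)\big],
\end{cases} \tag{11}
$$

where

$$
\tau_n=\frac{\rho_n}{\max\{\|x_n-u_n+A^*r_n\|,\ \|y_n-v_n-B^*r_n\|,\ \delta\}}. \tag{12}
$$

**Theorem 4.2** ([15, Theorem 4.2]) *Assume that $S\ne\emptyset$ and that (3) holds. Then the iterates of Algorithm 4.1 converge weakly to a point of $S$.*

*Proof* Put

$$
p_n=(u_n,v_n),\qquad E_{n+1}=\|r_{n+1}\|^2+\|w_{n+1}-p_n\|^2 .
$$

Choose $N\ge1$ such that $\tau_n(1+\max\{\|A\|^2,\|B\|^2\})\le1$ for $n\ge N$. The first line of (11) is the step of Lemma 2.1 with $D=H_1$, $Tz=(Az,z)$ and $b=(By_n,u_n)$. The second is that step with $D=H_2$, $Tz=(Bz,z)$ and $b=(Ax_{n+1},v_n)$. Adding the two resulting inequalities gives, for $n\ge N$ and every $w=(x,y)\in H$,

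$$
\begin{aligned}
&\|w_{n+1}-w\|^2+\tau_n\big(\|Ax_{n+1}-By_n\|^2+E_{n+1}\big)\\
&\quad\le\|w_n-w\|^2+\tau_n\big(\|w-p_n\|^2-\|w-w_n\|^2\big)\\
&\qquad+\tau_n\big(\|Ax-By_n\|^2-\|Ax-Ax_n\|^2+\|By-Ax_{n+1}\|^2-\|By-By_n\|^2\big).
\end{aligned} \tag{13}
$$

Take $w=w_n$. Since $p_n=P_{C\times Q}w_n$ and $p_{n-1}\in C\times Q$, we have $\|w_n-p_n\|\le\|w_n-p_{n-1}\|$. Therefore

$$
\|w_{n+1}-w_n\|^2\le\tau_n(E_n-E_{n+1}), \tag{14}
$$

and $E_n$ is nonincreasing for $n\ge N$.

Now take $w\in S$. Then

$$
\|w-p_n\|\le\|w-w_n\|, \tag{15}
$$

so (13) gives (9) with $E_{n+1}$ in place of $\|r_{n+1}\|^2$. By (11) and (12), we again have $\|x_{n+1}-x_n\|\le\rho_n$, so the passage from (9) to (10) applies unchanged. In particular $\{w_n\}$ is bounded. By (15) so is $\{p_n\}$, and hence so are the denominators in (12). Altogether,

$$
\lim_{n\to\infty}\|w_n-w\|\ \text{ exists for every } w\in S,\qquad \sum\tau_nE_{n+1}<\infty,\qquad \sum\tau_n=\infty. \tag{16}
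$$

By (14) and (16), $E_n\to0$. That is, $r_n\to0$ and $w_n-p_{n-1}\to0$. Since $p_{n-1}\in C\times Q$, every weak cluster point of $\{w_n\}$ lies in $S$, and Lemma 2.2 applies. □

*Remark 4.3* Here too $\sum\rho_n^2<\infty$ may be weakened to $\sum\rho_n^3<\infty$: use (14) instead of (8) in Remark 3.3.

## 5 A relaxed alternating iterative algorithm

Finally, we consider the level-set setting of [10, 15]:

**(A)** $C=\{x\in H_1: c(x)\le0\}$ and $Q=\{y\in H_2: q(y)\le0\}$. The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex, lower semicontinuous and subdifferentiable, and $\partial c$ and $\partial q$ are bounded on bounded sets.

**Algorithm 5.1** ([15, Algorithm 5.2]) Fix $(x_0,y_0)\in H$, $\delta>0$ and positive numbers $\rho_n$. At step $n$, choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(y_n)$, and form

$$
C_n=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad
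Q_n=\{y: q(y_n)+\langle\eta_n,y-y_n\rangle\le0\}.
$$

Then apply (11) and (12) with $u_n=P_{C_n}x_n$ and $v_n=P_{Q_n}y_n$.

Since the sets now vary with $n$, the derivation of (14) is no longer available. We replace it by a short variant of an argument of Alber, Iusem and Solodov [1, Proposition 2]; compare [15, Lemma 2.10].

**Theorem 5.2** ([15, Theorem 5.4]) *Assume that $S\ne\emptyset$ and that (A) and (3) hold. Then the iterates of Algorithm 5.1 converge weakly to a point of $S$.*

*Proof* Define $p_n$ and $E_{n+1}$ as in Sect. 4. The subgradient inequality gives $C\subseteq C_n$ and $Q\subseteq Q_n$, so (15) holds for $w\in S$. No other property of $p_n$ was used to prove (16). Thus (16) holds, and $\{w_n\}$ and $\{p_n\}$ are bounded. Consequently $\{\xi_n\}$ and $\{\eta_n\}$ are bounded by (A), and $\|w_{n+1}-w_n\|=O(\tau_n)$ by (11).

The function

$$
\varphi(x,y)=\max\{\|Ax-By\|,\ c(x),\ q(y)\}
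$$

is nonnegative and weakly lower semicontinuous, and it vanishes exactly on $S$. By Lemma 2.2, it suffices to show that $\varphi_n:=\varphi(w_n)\to0$.

Since $u_n\in C_n$ and $\xi_n\in\partial c(x_n)$,

$$
c(x_n)\le\|\xi_n\|\,\|w_n-p_n\|,\qquad c(x_n)-c(x_{n+1})\le\|\xi_n\|\,\|w_{n+1}-w_n\|,
$$

and the analogous bounds hold for $q$. We also have $\|w_n-p_n\|\le\|w_{n+1}-p_n\|+O(\tau_n)$ and $\|r_n\|\le\|r_{n+1}\|+O(\tau_n)$. Hence there is $M>0$ such that, for all $n$,

$$
\varphi_n\le M\big(\sqrt{E_{n+1}}+\tau_n\big),\qquad \varphi_n-\varphi_{n+1}\le M\tau_n .
$$

The first bound, together with (16) and $\sum\tau_n^3<\infty$, gives $\sum\tau_n\varphi_n^2<\infty$. As $\sum\tau_n=\infty$, it follows that $\liminf\varphi_n=0$. The second bound and the convexity of $t^3$ on $[0,\infty)$ give

$$
\varphi_k^3-\varphi_{k+1}^3\le3\varphi_k^2(\varphi_k-\varphi_{k+1})\le3M\tau_k\varphi_k^2 .
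$$

Sum over $n\le k<m$, and let $m\to\infty$ along a subsequence with $\varphi_m\to0$. We obtain $\varphi_n^3\le3M\sum_{k\ge n}\tau_k\varphi_k^2$, which tends to zero. □

*Remark 5.3* In [15], the limit $\|(I-P_{C_n})x_n\|\to0$ is obtained by reference to the proof for Algorithm 4.1. That proof compares consecutive terms through the nonexpansiveness of the single operator $I-P_C$, a step that does not apply verbatim when $C_{n+1}\ne C_n$. Working with the fixed function $\varphi$ avoids this difficulty.
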